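# BAYESIAN MATCHING OF ONE DIMENSIONAL RANDOM SIGNALS: THE EXACT ERROR IN THE WEAK SIGNAL LIMIT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the correspondence between a sequence of i.i.d. letters and a copy corrupted by insertions, deletions and substitutions, as in one row of a random dot stereogram. The model is known. The matched position is a nondecreasing random walk with a known starting point and aperiodic steps with exponential tails.

For every nonzero correlation, the optimal error stays bounded as the length $N$ grows. For a fixed model, a deterministic algorithm computes the posterior marginals, with polynomially small expected error, in $O(N\log^2N)$ arithmetic operations.

In the weak signal limit we find the exact law of these marginals. Far from the ends, the least mean square error is asymptotic to $4\zeta(3)\sigma^4/\beta^4$, where $\sigma^2$ is the step variance and $\beta$ is the effective correlation. The information rate is asymptotic to $\beta^4/(12\sigma^2)$. In particular, uniform inputs carry $(1+o(1))(1-d)^3/12$ nats per symbol through the binary deletion channel as the deletion probability $d$ tends to 1.

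## 1. Introduction.

Marroquin [M1, section 2.6.2] formulated the matching of a row of a random dot stereogram [J1] as the Bayesian estimation of a Markov disparity field. He gave a dynamic programming recursion, but had no result that would reduce its search space. Later work argued for estimates based on posterior marginals [M2]. Two basic questions arise: how accurately can the disparity be recovered, and how much of the search space is needed? They also arise in sequence alignment [H1] and for channels with synchronization errors [D1].

For sufficiently small error rates, Ganesh and Sy [G1] compute the edit distance of such a pair in time $O(N\log N)$. Holden et al. [H2] use correlations of block sums to align random strings at arbitrary insertion and deletion rates. Local approximation of the posterior for matchings of point sets is studied in [F1].

For the deletion channel with i.i.d. inputs, Drmota et al. [D2] bound the information rate by $O((1-d)^{4/3}\log\frac1{1-d})$. For uniform inputs, Jeong and Pernice [J2] prove that it is positive for every $d<1$, and give an annealed upper bound. The analogy with directed polymers goes back to Hwa and Lässig [H1], and a Bayesian version with independent noise is studied in [K1]. As far as we know, none of this work determines the optimal error, or the constant in the information rate, when the signal is weak.

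We determine both. The main idea is to compare the matching problem with a second estimation problem, in which the observations are gamma variables and the stationary Bayesian filter can be written down exactly. The two problems have the same limit on finite windows. An error bound that holds at every noise level (section 2) lets us pass from windows to signals of any length (section 4). It also gives a fast algorithm (section 3).

### 1.1. Formulation of the Problem.

Let $\mu,\nu$ be distributions on two finite alphabets. A pair of matched letters has the joint law
$$\mu(x)\nu(y)\,[1+\rho K(x,y)],$$
with marginals $\mu$ and $\nu$. We normalize so that $\rho>0$ and $\sum\mu(x)\nu(y)K(x,y)^2=1$. Note that $K$ has mean zero in each argument.

The right signal $a=(a_j)_{j\in\mathbb Z}$ is i.i.d. with law $\mu$. Independently, $S_0=0$ and the steps $X_i=S_i-S_{i-1}$ are i.i.d. in $\{0,1,2,\dots\}$. The disparity is $f_i=S_i-i$. Site $i$ is *visible* if $X_i\ge1$, and *occluded* otherwise.

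Given $a$ and $S$, the letters $b_i$ of the left signal are independent. Their law is $\nu(y)[1+\rho K(a_{S_i},y)]$ at visible sites, and $\nu$ at occluded ones. We observe $a$ and $b_1,\dots,b_N$.

Under the *reference law*, $a$ and $b$ are independent i.i.d. sequences. Relative to it, the likelihood of a path is
$$\Lambda_N=\prod_{i=1}^N\big(1+\rho\,1_{\{X_i\ge1\}}\,\xi_{i,S_i}\big),\qquad \xi_{ij}=K(a_j,b_i).\tag{1}$$

Let $v$ and $\sigma^2>0$ be the mean and variance of a step, and let $q=P(X\ge1)$. Put
$$\beta=q\rho,\qquad w=\sigma^2/\beta^2,\qquad \ell=\sigma^2/\beta^4,\qquad\text{so that } w=\sigma\sqrt\ell .\tag{2}$$
We will see that $w$ is the size of the error, and $\ell$ is the number of sites over which evidence is pooled. The *weak signal limit* is $\ell\to\infty$.

Fix $\kappa>0$. We call the model *regular* if every letter has probability at least $\kappa$, and
$$Ee^{\kappa X/\sigma}\le2,\qquad \max_xP(X=x)\le\frac1{\kappa\sigma},\qquad |Ee^{\mathrm itX}|^2\le\frac1{1+\kappa\sigma^2t^2}\quad(|t|\le\pi).\tag{3}$$
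The positive constants $c,C$ depend only on $\kappa$, unless a subscript shows otherwise. In a regular model (see note [1]),
$$q,\sigma,\ell\ge c,\qquad c\sigma\le v\le C\sigma,\qquad \rho,|K|\le C.\tag{4}$$

There are two main instances, each regular for a suitable $\kappa$.

(i) *A fixed step law, with $\rho\to0$.* The law must have an exponential moment and lattice span 1. For example, let $f$ move by $\pm1$ with probability $p/2$ each, where $0<p<1$, and let each binary dot be redrawn with probability $\epsilon$. Then $\sigma^2=p$ and $\beta=(1-p/2)(1-\epsilon)$. The noise and the occlusion rule are those of [M1]. The prior there has a finite range, while ours is a random walk.

(ii) *The deletion channel, with $1/2\le d\to1$.* Here $P(X=x)=(1-d)d^{x-1}$ for $x\ge1$, so $q=1$ and $\sigma^2=d/(1-d)^2$. Letters are copied without error, and $\rho^2$ is the size of the alphabet minus one.

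## 2. Search Space for the Disparity.

In this section we show that the data locate $S_n$ to within a distance of order $w$, however large $n$ is.

**Theorem 1.** *In a regular model, let $\hat S_n$ be the least median of the law of $S_n$ given $a,b_1,\dots,b_n$. For all $n,t\ge0$,*
$$P(|\hat S_n-S_n|>tw)\le Ce^{-ct}.$$

We begin with two reductions. The first uses the following fact.

(M) If a median of a measure is farther than $R$ from a point, then so is at least half of its mass.

For any randomized estimate $S_n'$, (M) gives $P(|\hat S_n-S_n|>2R)\le3P(|S'_n-S_n|>R)$. It is therefore enough to find one good randomized estimate.

Second, choose letters $x,y$ with $|K(x,y)|\ge1$. Replace $a_j$ by a random sign with mean $1_{\{a_j=x\}}-\mu(x)$, and $b_i$ by a random sign with mean $\pm(1_{\{b_i=y\}}-\nu(y))$. For the right choice of $\pm$, we obtain a model with fair signs and correlation at least $\kappa^2\rho$.

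We may thus assume that the letters are fair signs, and that $b_i=\eta_ia_{S_i}$ at visible sites, where the $\eta_i$ are independent signs of mean $\rho$.

**Tubes.** Let $A$ be a large constant, $L=\lceil A\ell\rceil$ and $u=\sigma\sqrt L$. Until $A$ is fixed, the other constants do not depend on it. Coarse graining on this scale is used for polymers in [L1].

Going backwards from $n$, cut $\{1,\dots,n\}$ into blocks $J_1,\dots,J_{r^*}$ of length $L$. The last block may be shorter. Put $z(i,j)=\lfloor(j-vi)/u\rfloor$.

For a nondecreasing path $s$, let $I_r(s)$ be the smallest interval of integers that contains $z(i,s_i)$ for all $i\in J_r$ and for $i=\min J_r-1$. Consecutive intervals intersect. Let $h_r(s)$ be the size of $I_r(s)$, with $h_r=0$ for $r>r^*$.

We have $h_r(S)\le2+2D_r/u$, where $D_r$ is the largest displacement of the centered walk during block $r$. The $D_r$ are independent. For large $A$, Doob's inequality and (3) give $Ee^{D_r/u}\le C$. Hence there is a constant $h$ such that
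$$P\big(h_1(S)+\dots+h_m(S)>hm\big)\le e^{-m}\qquad(m\ge1).\tag{5}$$

Call block $r$ *tame* for $s$ if $h_r(s)\le4h$. For $1\le m<r^*$, the *tube* of $s$ is
$$\mathcal T_m(s)=\{(i,j):\ i\in J_r,\ z(i,j)\in I_r(s)\text{ for some tame }r\le m\}.$$
Its *score* is the sum of $b_ia_j$ over the tube. We need the following lemma.

**Lemma 1.** *Condition on $S$ and $\eta$, and fix a tube $\mathcal T=\mathcal T_m(s)$. The mean of its score is the sum of $\eta_i$ over the visible $i$ with $(i,S_i)\in\mathcal T$. For large $A$, the score differs from this mean by more than $\beta Lm/8$ with probability at most $2e^{-c\sqrt A\,m}$.*

**Proof:** The score is a quadratic form in independent fair signs, namely the $a_j$ and the occluded $b_i$. Visible sites have distinct values of $S_i$. So the matrix $M$ of the form is the incidence matrix of $\mathcal T$, with its rows relabelled and multiplied by signs. Its trace is the stated mean.

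Each row of $\mathcal T$ has at most $Cu$ entries. Each block puts at most $Cu/v$ entries in a column.

The columns used by a tame block lie within $4hu$ of the interval that $s$ traverses during that block. These intervals have disjoint interiors. By (4), their lengths are at least $vL-4hu\ge8hu$ for large $A$. A column is therefore used by at most three blocks, and so
$$\|M\|_F^2\le CmLu,\qquad \|M\|\le Cu .$$

The Hanson–Wright inequality [R2] bounds the probability of a deviation $t$ by
$$2\exp\big[-c\min(t^2/\|M\|_F^2,\ t/\|M\|)\big].$$
The lemma follows, since $\beta\le1$ and $\beta^2L/u\ge\sqrt A$. ∎

**Proof of theorem 1:** Draw a path $S'$ from the posterior given $a,b_1,\dots,b_n$. It has the same joint law with these data as $S$ does.

Call a path *$m$-good* if $h_1+\dots+h_{m+1}\le2hm$ and its tube $\mathcal T_m$ has score at least $\beta Lm/4$. The first condition implies that at least $m/2$ of the first $m$ blocks are tame.

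The variables $\eta_i1_{\{X_i\ge1\}}$ are independent, with mean $\beta$. By Hoeffding's inequality, their sum over every union of at least $m/2$ of the first $m$ blocks is at least $3\beta Lm/8$, except with probability $2^me^{-c\beta^2Lm}$. Here $\beta^2L\ge cA$. Together with (5) and lemma 1, this shows that, for large $A$, the path $S$ is $m$-good with probability at least $1-Ce^{-m}$. The same then holds for $S'$.

Let $m^*$ be the largest $m\ge0$ such that $I_r(S)\cap I_r(S')=\emptyset$ for all $r\le m$. Both paths start at 0, so $m^*<r^*$.

Suppose that $m^*=m\ge1$ and that both paths are $m$-good. The intervals $I_1(S'),\dots,I_{m+1}(S')$ then have total size at most $2hm$, consecutive ones intersect, and the last one meets $I_{m+1}(S)$.

Given $S$, there are at most $C^m$ such sequences. Indeed, there are at most $2^{2hm}$ choices of sizes, and then at most $4hm\prod_{r\le m}(h_r+h_{r+1})\le4hm\,e^{4hm}$ choices of positions. The tubes in question contain no point $(i,S_i)$, so their scores have conditional mean zero. By lemma 1,
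$$P(m^*=m)\le Ce^{-m}+2C^me^{-c\sqrt A\,m}.$$
Fix $A$ so that the right side is at most $Ce^{-m}$.

If $m^*<m$, then $|S_n-S'_n|\le u\sum_{r\le m}(h_r(S)+h_r(S'))$. Using (5) again, we get $P(|S_n-S'_n|>2hmu)\le Ce^{-m}$. Finally, $u\le Cw$. ∎

## 3. A Banded Algorithm.

In this section we show that a narrow band suffices at every noise level. Banding the forward and backward recursions is common practice [D1]. What needs proof is that a band steered by the truncated recursion itself does not lose the true path.

### 3.1. Description of the Algorithm.

**Definition of Variables.**

- $R$: a positive integer that sets the width of the bands.
- $\mathcal B_i$: the band at site $i$.
- $F_i,F_i'$: the forward and backward weights, which vanish outside $\mathcal B_i$.
- $c_i$: the least median of $F_i$.
- $P_i(x,y)=P(X=y-x)\,[1+\rho1_{\{y>x\}}K(a_y,b_i)]$: the transition weight.

**Algorithm B(R):**

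1. Set $\mathcal B_0=\{0\}$, $F_0(0)=1$ and $c_0=0$.
2. For $i$ from 1 to $N$:
   - Set $\mathcal B_i=[c_{i-1}-2R,\ c_{i-1}+3R]$.
   - For $y\in\mathcal B_i$, set $F_i(y)=\sum_xF_{i-1}(x)P_i(x,y)$.
   - If $F_i\equiv0$, stop and output the zero path. Otherwise compute $c_i$.
3. Set $F'_N=1$ on $\mathcal B_N$. For $i$ from $N$ down to 1 and $x\in\mathcal B_{i-1}$, set $F'_{i-1}(x)=\sum_yP_i(x,y)F'_i(y)$.
4. For each $i$, output the distribution proportional to $F_iF'_i$, and its mean $\tilde S_i$.

This takes $O(NR^2)$ arithmetic operations, or $O(NRX_{\max})$ if the steps are bounded by $X_{\max}$.

### 3.2. Accuracy of Algorithm B.

**Theorem 2.** *In a regular model, let $0<\delta<1$ and $R=\lceil Cw\ln(2N/\delta)\rceil$, with $C$ large enough. The outputs of B are the marginals of a law on paths whose expected total variation distance from the posterior is at most $\delta$. Moreover,*
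$$E\big(\tilde S_n-E[S_n\mid a,b_1,\dots,b_N]\big)^2\le C(NR)^2\sqrt\delta .\tag{6}$$

**Proof:** Let $\mathcal E_i$ be the event that $S_t\in\mathcal B_t$ for all $t\le i$. The bands are functions of the data, and B computes the posterior conditioned on $\mathcal E_N$. It stops early only when that event has posterior probability zero. The expected distance is therefore at most $P(\mathcal E_N^c)$.

The weight $F_i(y)$ is proportional to $P(S_i=y,\ \mathcal E_i\mid a,b_1,\dots,b_i)$. By (M),
$$P(\mathcal E_i,\ |c_i-\hat S_i|>R)\le2P(|S_i-\hat S_i|>R).$$
Theorem 1, (3) and (4) now give
$$P(\mathcal E_i\setminus\mathcal E_{i+1})\le3P(|S_i-\hat S_i|>R)+P(X>R)\le Ce^{-cR/w}.$$
Summing over $i$ gives $P(\mathcal E_N^c)\le\delta$.

The difference in (6) is the posterior mean of $(\tilde S_n-S_n)1_{\mathcal E_N^c}$. We have $|\tilde S_n|\le3NR$ and $ES_n^4\le C(NR)^4$, so (6) follows from the Jensen and Cauchy–Schwarz inequalities. ∎

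## 4. The Exact Error for Weak Signals.

In this section we prove the main result. Let $\pi$ be the posterior law of $S_n$ given $a,b_1,\dots,b_N$. Let $\pi^\circ$ be its image under $x\mapsto(x-S_n)/w$, where $S_n$ is the true value. Let $W$ be a two-sided standard Brownian motion.

**Theorem 3.** *Consider any sequence of regular models, with the same $\kappa$, and of indices $n\le N$, such that $\ell\to\infty$ and $n/\ell\to\infty$.*

*(a) If $N=n$, then $\pi^\circ$ converges in law to the random probability measure with density proportional to $\exp[W(x)-|x|/2]$. The least mean square error of any estimate of $f_n$ is*
$$(16\,\zeta(3)+o(1))\ \sigma^4/\beta^4 .$$

*(b) If $(N-n)/\ell\to\infty$, the limiting density is proportional to $\exp[W(2x)-|x|]$. The least mean square error is*
$$(4\,\zeta(3)+o(1))\ \sigma^4/\beta^4 .$$

*In both cases, algorithm B with $\delta=N^{-6}$ attains this error asymptotically.*

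Here $\zeta$ is the Riemann zeta function, and measures carry the weak topology.

The density in (a) is familiar from the estimation of a single change point [I1]. We will use the theorem of Rubin and Song [R1] that
$$E\left(\frac{\int xe^{W(x)-|x|/2}dx}{\int e^{W(x)-|x|/2}dx}\right)^2=16\,\zeta(3).\tag{7}$$

The proof compares the matching model with the following *gamma model*, indexed by an integer $k\ge1$. The steps are 0 or 1 with equal probability. At site $i$ we observe a whole row $\gamma_i=(\gamma_{ij})_{j\in\mathbb Z}$. Given the path, the entries are independent gamma variables of scale 1. The shape is $k+1$ if $X_i=1$ and $j=S_i$, and $k$ otherwise.

Under the reference law all shapes are $k$. The likelihood is again the product in (1), now with $\xi_{ij}=(\gamma_{ij}-k)/\sqrt k$ and $\rho=k^{-1/2}$. Thus $w=k$ and $\ell=4k^2$.

### 4.1. Finite Windows.

Everything in this subsection applies to both models. We write $\bar E$ for expectation under the reference law, and $\langle\cdot\rangle_x$ for the prior average over paths from $x$. The rescaled position of $(i,j)$ is $\bar\jmath=(j-vi)/w$.

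Fix $T\ge1$, and let $m=2\lceil T\ell/2\rceil$. Let $Y$ be the first value of the walk that exceeds $S_m$. Then $Y-S_m$ is independent of $S_0,\dots,S_m$, and has the law of $X$ given $X\ge1$. Define random measures by
$$Z_{x,y}(\varphi)=w\,\big\langle\varphi(\bar S_{m/2})\,\Lambda_m\,1_{\{Y=y\}}\big\rangle_x .$$

The next lemma follows the chaos expansion method of [A1, C1]. The additional point is that the $\xi_{ij}$ of the matching model are dependent.

**Lemma 2.** *(i) The quantities $\bar EZ_{x,y}(1)^2$, $\ w^{-1}\sum_y\bar EZ_{x,y}(1)^2$ and $\bar E\langle\Lambda_m\rangle_x^2$ are at most $C_T$.*

*(ii) Let $\ell\to\infty$, and take finitely many pairs $(x,y)$ whose rescaled positions converge. Under the reference law, the measures $Z_{x,y}$ converge jointly in law. The limits do not depend on the sequence of models, and have positive mass almost surely.*

**Proof:** Put $p_g(j)=P(S_g=j)$ and $p_g^+(j)=P(S_g=j,\ X_g\ge1)$. By (3) and Fourier inversion,
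$$p_g^+(j)\le p_g(j)\le C/(\sigma\sqrt g).\tag{8}$$
The local central limit theorem holds for $p_g$ uniformly over regular laws, because the rescaled characteristic function is dominated by $(1+\kappa t^2/2)^{-1}$ for $g\ge2$. It then holds for $p_g^+/q$, which is $p_{g-1}$ convolved with one step of mean $O(\sigma)$.

Expanding (1), we get
$$Z_{x,y}(1)=\frac wq\sum_{r\ge0}\rho^r\sum\ \prod_{t=1}^{r+1}p^+_{i_t-i_{t-1}}(j_t-j_{t-1})\ \prod_{t=1}^r\xi_{i_tj_t}.\tag{9}$$
Here $(i_0,j_0)=(0,x)$ and $(i_{r+1},j_{r+1})=(m+1,y)$. The inner sum is over sequences that increase strictly in *both* coordinates. For bounded continuous $\varphi$, each coefficient is multiplied by the corresponding conditional mean of $\varphi(\bar S_{m/2})$.

These monomials are orthonormal under the reference law. For the gamma model this is clear. In the matching model, the product of two monomials has mean zero unless they use the same $i$'s and the same $j$'s. In that case monotonicity forces them to be equal.

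*Second moments.* The longest of the $r+1$ time gaps is at least $\ell/(r+1)$. By (8), its factor is at most $C\sqrt{r+1}/w$. Any other gap $g$ contributes $\rho^2\sum_jp_g(j)^2\le C/\sqrt{\ell g}$ to the squared norm. For a large constant $\lambda$,
$$\sum_{g_1+\dots+g_r\le m+1}\ \prod_t\frac C{\sqrt{\ell g_t}}\le e^{\lambda(m+1)/\ell}\Big(\sum_{g\ge1}\frac{Ce^{-\lambda g/\ell}}{\sqrt{\ell g}}\Big)^r\le C_T2^{-r}.$$
So the term of order $r$ has squared norm at most $C_T(r+1)^22^{-r}$.

For the second quantity in (i), the squared factor of the longest gap is also summed over space, which gives at most $C\sqrt{r+1}/w$. For the third, the prefactor and the last gap are absent. This proves (i). It also lets us treat finitely many orders $r$ in (ii).

*Truncation.* For small $\varepsilon$, the same computation shows that sequences with a gap below $\varepsilon\ell$ contribute at most $C_{r,T}\sqrt\varepsilon$ to the squared norm. For the other sequences, the squared coefficient is at most
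$$C_{r,\varepsilon}\,\ell^{-r}\prod_{t\le r}p_{i_t-i_{t-1}}(j_t-j_{t-1}).$$
Among these, the sequences with some $|\bar\jmath_t|>A$, or some $|i_t-m/2|<\ell/A$, therefore contribute $O(1/A)$ in the limit.

On the remaining region, the local limit theorem applies. The coefficient times $(\ell w)^{r/2}$ converges uniformly to a product of heat kernels, multiplied by a Brownian bridge mean of $\varphi$.

Approximate this function by a linear combination of indicators of products of bounded rectangles, separated in time. Since $v\ell/w\to\infty$, the monomials in such a product eventually increase in both coordinates. Orthonormality then controls the error of the approximation.

Up to an arbitrarily small $L^2$ error, $Z_{x,y}(\varphi)$ is thus a fixed polynomial in the sums of $\xi_{ij}/\sqrt{\ell w}$ over rectangles. It remains to show that these sums converge jointly to white noise.

*The noise.* For the gamma model this is Lyapunov's central limit theorem. For the matching model, let $\chi$ be a step function of compact support, and put $M_{ij}=\chi(i/\ell,\bar\jmath)/\sqrt{\ell w}$. Then $\|M\|_F^2\to\int\chi^2$. The row and column sums give $\|M\|^2\le C_\chi w/(v\ell)\to0$.

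Given $a$, the variables $\sum_jM_{ij}K(a_j,b_i)$ are independent and centered. Their total conditional variance is $\sum_y\nu(y)\|MK(a,y)\|_2^2$. This has mean $\|M\|_F^2$, and variance at most
$$C\|M^{\top}M\|_F^2\le C\|M\|^2\|M\|_F^2\to0 .$$
The sum of their fourth moments is also at most $C\|M\|^2\|M\|_F^2$. Lyapunov's theorem, applied conditionally on $a$, gives the limit $N(0,\int\chi^2)$.

The limit of $Z_{x,y}(\varphi)$ is therefore a Wiener chaos series that does not depend on the model. By (8), the measures $\bar EZ_{x,y}$ are tight, so the random measures converge as well. For $\varphi=1$ the series is the fundamental solution of the stochastic heat equation, which is almost surely positive [M3]. ∎

Fix $D\ge1$. An *interval hint* for an integer $s$ is an interval of $\lceil Dw\rceil$ integers, chosen uniformly among those that contain $s$. Let $U,U'$ be interval hints for $S_0=0$ and for $Y$, chosen independently. We define a posterior $\Pi^e$ with exact ends and a posterior $\Pi^c$ with coarse ends:

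- In the *two-sided* case, they are the normalizations of $Z_{0,Y}$ and of $\sum_{x\in U,y\in U'}Z_{x,y}$. The site of interest is $m/2$.
- In the *one-sided* case, they are the normalizations of $\varphi\mapsto\langle\varphi(\bar S_m)\Lambda_m\rangle_0$ and of $\varphi\mapsto\sum_{x\in U}\langle\varphi(\bar S_m)\Lambda_m\rangle_x$. The site of interest is $m$.

We also put
$$I^e=E\ln\langle\Lambda_m\rangle_0,\qquad I^c=E\ln\Big(|U|^{-1}\sum_{x\in U}\langle\Lambda_m\rangle_x\Big).$$
Here $E$ refers to the true law of the model.

**Lemma 3.** *Fix $T,D$ and let $\ell\to\infty$. Under the true law, the pair $(\Pi^e,\Pi^c)$, centered at the true position, converges in law. The numbers $I^e,I^c$ converge. The limits do not depend on the sequence of models.*

**Proof:** By lemma 2(i), the average of $Z_{x,y}(\varphi)$ over a bounded rescaled region is within $C_T\|\varphi\|_\infty/\sqrt t$, in $L^2$, of its average over $t$ independent uniform points. So lemma 2(ii) extends jointly to such averages.

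It also extends to sums over all $y$, since $\bar E\Lambda_m=1$ and the prior is tight. For the same reason, $\varphi(\bar S_m)$ may be replaced by $\varphi(\bar Y)$ when $\varphi$ is bounded and Lipschitz.

Let $\Phi$ be bounded and continuous, and let $\tau_z$ denote centering at $z$. In the two-sided case, the expectation of $\Phi$ at the centered pair is
$$\frac1w\sum_yE_{U,U'}\,\bar E\int\Phi(\tau_z\Pi^e,\tau_z\Pi^c)\,Z_{0,y}(dz),$$
where each term is evaluated with $Y=y$. The integral is a continuous function of the unnormalized measures wherever their masses are positive. It is uniformly integrable by lemma 2(i). Its expectation is at most $\|\Phi\|_\infty wP(Y=y)$ in absolute value, so the sum converges. The one-sided case is the same, without the sum over $y$.

Finally, by translation invariance, each of $I^e,I^c$ has the form $\bar E[Z\ln Z]$, where $Z$ is the argument of its logarithm. These variables converge in law and are bounded in $L^2$. ∎

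### 4.2. Solution of the Gamma Model.

We now give $S_0$ the uniform prior on $\mathbb Z$ (see note [2]). A *hint* is a translation equivariant observation that depends only on $S_0$ and on independent noise, and has a summable likelihood. It has *accuracy $D$* if it yields an equivariant estimate of $S_0$ with mean absolute error at most $Dk$.

The *gamma hint* consists of independent gamma variables $Q_x$, with
$$\text{shape }k+1\text{ for }x\le s,\qquad\text{shape }k\text{ for }x>s,\tag{10}$$
where $s=S_0$. Its normalized likelihood $F_0$ satisfies $kF_0(x)/F_0(x-1)=Q_x$. The unnormalized filter obeys
$$F_i(x)=\tfrac12\big[F_{i-1}(x)+(\gamma_{ix}/k)F_{i-1}(x-1)\big].$$

This is the recursion of the strict-weak polymer [C2, O1]. Its stationary solutions under the reference law come from the beta-gamma identities [C2]. The next lemma shows that these identities also give a stationary filter under the true law.

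**Lemma 4.** *For every $i$, the ratios $kF_i(S_i+x)/F_i(S_i+x-1)$, $x\in\mathbb Z$, are independent, with the laws (10) for $s=0$.*

**Proof:** By induction, it suffices to treat one step. Put $G_x=Q_x+\gamma_{1x}$ and $B_x=Q_x/G_x$. Then
$$F_1(x)=F_0(x-1)\,\frac{G_x}{2k},\qquad \frac{kF_1(x)}{F_1(x-1)}=B_{x-1}G_x .\tag{11}$$
Index the variables from $S_1$. The shapes of $(Q_x,\gamma_{1x})$ are as follows.

- For $x<S_1$, they are $(k+1,k)$.
- For $x>S_1$, they are $(k,k)$.
- For $x=S_1$, they are $(k+1,k)$ if $X_1=0$, and $(k,k+1)$ if $X_1=1$.

In each case $G_x$ is independent of $B_x$. At $x=S_1$, the law of $G_x$ is the same for both values of $X_1$.

The laws Beta$(k+1,k)$ and Beta$(k,k+1)$ have densities $2t$ and $2(1-t)$ relative to Beta$(k,k)$. Their equal mixture is therefore Beta$(k,k)$.

So, after averaging over $X_1$, all the $B$'s and $G$'s are independent. For $x\le S_1$, the product $B_{x-1}G_x$ is Beta$(k+1,k)$ times Gamma$(2k+1)$, which is Gamma$(k+1)$. For $x>S_1$, it is Beta$(k,k)$ times Gamma$(2k)$, which is Gamma$(k)$. Different products use different variables. ∎

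Put $\mathcal L(x)=F_i(S_i+x)/F_i(S_i)$. On each side of 0, $\ln\mathcal L$ is a random walk. Its steps have mean $-1/(2k)+O(k^{-2})$, variance $1/k+O(k^{-2})$ and third absolute moment $O(k^{-3/2})$. By the invariance principle, $\mathcal L(\lfloor kx\rfloor)$ converges in law to $e^{W(x)-|x|/2}$, uniformly on compact sets.

To control the tails, put
$$\theta=\frac{\Gamma(k+\frac12)}{\Gamma(k)\sqrt k}\le e^{-c/k}.$$
On each side, $\theta^{-|x|}\sqrt{\mathcal L(x)}$ is a martingale of mean one. Hence
$$P\big(\mathcal L(x)\ge A^2\theta^{2|x|}\text{ for some }x\big)\le2/A .\tag{12}$$
This has three consequences.

(G1) The mode of $F_i$ is at distance at least $t$ from $S_i$ with probability at most $2\theta^t$. Its mean error is at most $Ck$. In particular, the gamma hint has accuracy $C$.

(G2) As $k\to\infty$, the centered and rescaled filter converges to the limit in theorem 3(a), uniformly in $i$.

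(G3) The gamma model is invariant under the reversal of both time and space. Give a gamma hint at time 0, and a reflected one at time $m$. The posterior at time $m/2$ is proportional to the product of a forward and a backward filter. When centered at the truth, these are independent. So this posterior converges to the limit in theorem 3(b).

### 4.3. Loss of Memory in the Gamma Model.

We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information, in nats.

**Lemma 5.** *Let $V$ be a hint of accuracy $D$, and let $m$ be as in section 4.1.*

*(i) $I(S_0;\gamma_1,\dots,\gamma_m\mid V)\le C_D$.*

*(ii) In the one-sided or two-sided window, replace each exact end by a hint of accuracy $D$. The expected $L^1$ distance of the resulting posterior from $\Pi^e$ is at most $C_DT^{-1/3}$.*

**Proof:** By the Markov property, the information in (i) is at most $I(S_0;\gamma_1,\dots,\gamma_\ell,S_\ell\mid V)$. We bound this by the mean relative entropy with respect to the product of the reference law and the law of $S_\ell$ given $V$. By Jensen's inequality, that is at most
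$$\ln\sum_y\bar E\langle\Lambda_\ell1_{\{S_\ell=y\}}\rangle_0^2+H(S_\ell\mid V).$$
The first term is at most $\ln(C/k)$, by lemma 2(i) with $T=1$. The second is at most $\ln(C_Dk)$, by note [3]. This proves (i).

Let $p_i$ and $p'_i$ be the laws of $S_i$ given the first $i$ rows and, respectively, $S_0$ or $V$. The corresponding laws $P,P'$ of the next row have densities
$$1+\frac\rho2\sum_xp_i(x)\xi_{i+1,x+1},\qquad 1+\frac\rho2\sum_xp'_i(x)\xi_{i+1,x+1}.$$
Let $e$ be the unit vector along $p_i-p_i'$, and put $\Xi=\sum_xe(x)\xi_{i+1,x+1}$. Its second moment is at most 3 under both laws. Its two means differ by $\frac\rho2\|p_i-p_i'\|_2$. By Cauchy–Schwarz,
$$\frac{\|p_i-p_i'\|_2^2}{4k}\le\int(\sqrt P-\sqrt{P'})^2\int\Xi^2(\sqrt P+\sqrt{P'})^2\le12\,\mathrm{KL}(P\|P').$$
The expected divergences add up to the information in (i). Since $m\ge4Tk^2$, there is an $i<m/2$ with
$$E\|p_i-p_i'\|_2^2\le C_D/(Tk).$$

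An observer who knows $S_0$ can simulate the gamma hint. So by (G1), a sample from $p_i$ is at mean distance at most $Ck$ from $S_i$. Split the sum $\|p_i-p'_i\|_1=2\sum_x(p_i-p_i')^+(x)$ at distance $Ak$ from $S_i$. This gives
$$E\|p_i-p'_i\|_1\le C_D\sqrt{A/T}+C/A ,$$
and we take $A=T^{1/3}$.

Now add the remaining rows, and any information at the right end. Starting from $p_i$ or from $p_i'$, the joint laws of these data and of the position of interest differ by at most $\|p_i-p_i'\|_1$ in $L^1$. So do the laws of the data alone. The two posteriors therefore differ by at most $2\|p_i-p_i'\|_1$ on average.

This replaces the left end. In the two-sided case, the same argument in reversed time then replaces the right end. ∎

### 4.4. Proof of Theorem 3.

Let $\|\cdot\|_*$ be the bounded Lipschitz norm on measures, with distances in units of $w$. It is translation invariant, and is dominated by the $L^1$ norm.

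Fix $T$ and $D$. In the matching model, take a window of $m$ sites $l+1,\dots,l+m$. We choose $l=n-m$ in case (a), and $l=n-m/2$ in case (b). It eventually lies within $[1,N]$. Seen from $S_l$, it has the law studied in section 4.1.

Given $a$ and $S_l$, the letters of $b$ before the window are independent of everything later. Given $a$ and $Y$, the letters after the window are independent of everything earlier, because the sites before the walk reaches $Y$ are occluded. Hence $\Pi^e$ is the posterior given all the data and the exact ends, and
$$\pi=E[\Pi^e\mid\text{data}].$$
By convexity, any probability measure $\tilde\pi$ computed from the data and independent randomness satisfies
$$E\|\pi-\Pi^e\|_*\le2E\|\tilde\pi-\Pi^e\|_* .$$

We compute $\tilde\pi$ by the formula for $\Pi^c$, but place the intervals around $\hat S_l$ and $\hat S_{l+m}$ instead of $S_l$ and $Y$. (If the mass vanishes, $\tilde\pi$ is arbitrary.) By theorem 1, these intervals can be coupled to equal $U,U'$ except with probability $C/D$. Therefore
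$$E\|\pi-\Pi^e\|_*\le2E\|\Pi^c-\Pi^e\|_*+C/D .$$
By lemma 3, the expectation on the right has the same limit as in the gamma model. By lemma 5(ii), that limit is at most $C_DT^{-1/3}$.

The centered law of $\Pi^e$ also has the same limit in both models. In the gamma model, $\Pi^e$ is within mean distance $CT^{-1/3}$ of the posterior with gamma hints. The limit of that posterior is given by (G2) or (G3).

So, in the Wasserstein distance built on $\|\cdot\|_*$, the law of $\pi^\circ$ is asymptotically within $C_DT^{-1/3}+C/D$ of the claimed limit. Let $T\to\infty$, and then $D\to\infty$. This proves the convergence in law.

The optimal estimate is the posterior mean, whose error is $w\int x\,d\pi^\circ$. A posterior sample has the same joint law with $\hat S_n$ as $S_n$ does, so theorem 1 gives $E\int|x|^3d\pi^\circ\le C$. Hence $E(\int x\,d\pi^\circ)^2$ converges to its value for the limiting measure.

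In case (a) this value is (7). In case (b) the limiting measure is contracted by a factor of 2, so the value is $4\zeta(3)$.

Finally, for $\delta=N^{-6}$ the right side of (6) is $o(w^2)$. ∎

### 4.5. Extension to the Information Rate.

Let $I_N=I(a;b_1,\dots,b_N)$.

**Theorem 4.** *In a regular model, the limit $\mathcal I=\lim I_N/N$ exists. As $\ell\to\infty$ with $\kappa$ fixed,*
$$\mathcal I=(1+o(1))\,\frac{\beta^4}{12\,\sigma^2}.$$

**Proof:** We start with the gamma model and the gamma hint. Let $\psi$ be the digamma function. By (11) and lemma 4,
$$E\ln\frac{F_i(S_i)}{F_{i-1}(S_{i-1})}=\psi(2k+1)-\ln2k-\tfrac12\big[\psi(k+1)-\ln k\big]=\frac1{48k^2}+O(k^{-4}).$$
The leading term is $1/(12\ell)$.

By lemma 4, the mean of $\ln[F_i(S_i)/\sum_xF_i(x)]$ does not depend on $i$. It is finite by (G1) and note [3]. Hence $E\ln\sum_xF_m(x)\to T/12$.

This quantity differs from $I^e$ by the information in lemma 5(i) for the gamma hint. Likewise, $I^e-I^c$ is that information for the interval hint. Take $D=1$. The limits of $I^e$ and $I^c$ are then within $C$ of $T/12$. By lemma 3, the same holds in the matching model.

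In the matching model, let $\mathcal D=(a,b_1,\dots,b_n)$ and $b'=(b_{n+1},\dots,b_{n+m})$. The $b_i$ are i.i.d., so
$$I_{n+m}-I_n=I(\mathcal D;b')\le I(\mathcal D,S_n;b')=I_m .$$
This holds for every $m$, so $\mathcal I$ exists by subadditivity. For our choice of $m$, we have $I_m=I^e$.

For a lower bound, let $U$ be an interval hint for $S_n$. Averaging over starting points in $U$ defines a conditional law for $b'$ given $(a,U)$. Gibbs' inequality then gives $I(\mathcal D,U;b')\ge I^c$. By theorem 1 and note [3],
$$I(U;b'\mid\mathcal D)\le I(U;S_n\mid\mathcal D)=H(U\mid\mathcal D)-\ln\lceil w\rceil\le C .$$
Thus $I^c-C\le m\mathcal I\le I^e$. Every limit point of $\ell\mathcal I$ is within $C/T$ of $1/12$, and $T$ is arbitrary. ∎

**Corollary.** *Feed a deletion channel with i.i.d. letters from a fixed law of full support on $A\ge2$ symbols. As $d\to1$, the information rate is*
$$(1+o(1))\,(A-1)^2(1-d)^3/12$$
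*nats per input symbol.*

**Proof:** The output produced by $n$ inputs is $b_1,\dots,b_M$, where $M$ is binomial with mean $(1-d)n$. Put $N=\lfloor(1-d)n\rfloor$. Each of the strings $(b_1,\dots,b_M)$ and $(b_1,\dots,b_N)$ has conditional entropy $O(\sqrt n)$ given the other. The rate is therefore $(1-d)\mathcal I$. Apply theorem 4 with $\beta^2=A-1$ and $\sigma^2=d/(1-d)^2$. ∎

## 5. Discussion.

For a regular random walk prior, matching has no noise threshold, and a band of logarithmic width holds almost all of the posterior. When the signal is weak, the alphabet, the noise and the step law affect the error only through $w$. The posterior of each disparity then has the same limiting form as that of a single change point. Using the data on both sides of a site divides the mean square error by exactly four in this limit.

The constant $1/12$ has an independent check. The $p$-th moment of the stochastic heat equation grows at the rate $(p^3-p)/24$ [K2, D3], and the derivative of this rate at $p=1$ is $1/12$. For polymers with independent weights and no planted path, the corresponding weak disorder limit of the free energy was proved by Nakashima [N1]. Our proof uses neither result.

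Several cases remain open. The exact constants are asymptotic, and at a fixed noise level we prove only the bounds of theorems 1 and 2. Uniform regularity excludes the regime in which disparity jumps become rare as the signal fades. Our prior lets the disparity decrease by at most one unit per site. We make no claim about the MAP path, which was the estimate considered in [M1]. Finally, the reduction to windows depends on a single position separating the past from the future, so two dimensional disparity fields will need a different argument.

## Notes:

[1] By (3), $EX^r\le C\sigma^r$ for $r\le4$. Cauchy–Schwarz gives $\sigma^4\le qEX^4$ and $\sigma^4\le vEX^3$. Also $v\ge q$. The bounds on $K$ and $\rho$ follow from the lower bound on the letter probabilities. For geometric steps, $|Ee^{\mathrm itX}|^{-2}=1+2\sigma^2(1-\cos t)$.

[2] The uniform prior is shorthand for a proper model. Measure all positions from an equivariant estimate computed from the hint. By translation invariance, the conditional law of $S_0$ given the recentered hint is its normalized likelihood. All the quantities that we average are unchanged by this recentering.

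[3] An integer random variable at mean distance at most $s$ from some point has entropy at most $\ln[C(1+s)]$. This follows by comparison with a two-sided geometric law.
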